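# Decentralized Optimization over Noisy Links: The Cost of Agreement and Exact Budget Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents exchange their iterates over noisy links, the known guarantees for decentralized gradient descent (DGD) need a budget of order $\varepsilon^{-4}$ to bring the error below $\varepsilon$ and keep it there. We show that this cost belongs to the problem rather than to DGD, and we determine it exactly, including the leading constant. Consider $\mu$-strongly convex smooth objectives with gradient heterogeneity $\zeta$, noise variance $\sigma_{\rm c}^2$, and networks with spectral gap $\rho$. Among all algorithms that communicate through their iterates, with any memory and any nonlinear processing, the minimax number of communication rounds has leading term $2\sigma_{\rm c}^2\zeta^2/(\mu^2\rho^2\varepsilon^4)$. The condition number and the gradient noise do not enter. For linear algorithms, we find the exact constant on every individual network and for every noise covariance. It is governed by the spectral gap when all agents use the same coefficients, and by a semidefinite program otherwise. On rings, the second constant is smaller than the first by a factor of order $N^2$. A dithered form of DGD approaches all three limits. The converses follow from a tradeoff between current accuracy and the error spent earlier on signaling.

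## I. Introduction

Networks of sensors, vehicles and learning devices are often asked to agree on the solution of

$$x^\star=\arg\min_{x\in\mathbb R^d}F(x),\qquad F(x)\triangleq\frac1N\sum_{i=1}^Nf_i(x),\tag{P}$$

where only agent $i$ has access to $f_i$. In decentralized gradient descent (DGD) [2] and many of its relatives, an agent reveals nothing but its current estimate of $x^\star$. Its neighbors observe a noisy weighted sum of these estimates.

Michelusi [1] studied the budget that DGD needs to reach a root mean squared error (RMSE) $\varepsilon$, and identified a sequence of bottlenecks. The last one, due to communication noise, dominates as $\varepsilon\to0$. It contributes

$$3276\,b_{\rm dgd}\,\kappa^2\,\frac{\sigma_{\rm c}^2\,\mathrm{DNR}}{\varepsilon^4}\tag{1}$$

to the budget bound. Here $b_{\rm dgd}$ is the cost of an iteration, $\kappa$ is the condition number, and DNR is the gradient-Diversity-to-Network-connectivity Ratio.

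Expression (1) is an upper bound for one method, and it leaves three questions open. Is the fourth power unavoidable? Is the product of noise and DNR the true measure of difficulty? Is the spectral gap, which enters the DNR, the right measure of connectivity?

We answer these questions through a single mechanism. Iterates carry information about the local objectives only to the extent that they deviate from the common optimum, and such deviations are themselves error. Suppose that a part $q_t$ of the mean squared error at time $t$ is spent on signaling, and let $V_t$ be the part caused by the remaining uncertainty. We prove bounds of the form

$$V_t\sum_{r<t}q_r\ \ge\ (1-o(1))\,\nu\,\frac{\zeta^2}{\mu^2},$$

where $\nu$ depends on the network and the noise. The best sustainable balance is $q_t\approx V_t$, and it leads to the budget

$$\frac{2\,b_{\rm c}\,\nu\,\zeta^2}{\mu^2\,\varepsilon^4},\tag{2}$$

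where $b_{\rm c}$ is the cost of a communication round. Table I lists the three settings in which we show that (2) is exact.

**Table I. The exact value of $\nu$ in (2).**

| Algorithms | Instances | $\nu$ |
|---|---|---|
| Arbitrary | All networks with gap at least $\rho$, noise variance $\sigma_{\rm c}^2$ | $\sigma_{\rm c}^2/\rho^2$ |
| Linear, same coefficients at all agents | Any given mixing matrix $\mathbf W$ and noise covariance $\boldsymbol\Sigma$ | $\mathbf 1^\top\boldsymbol\Sigma\mathbf 1/(N(1-\lambda_2)^2)$ |
| Linear | Any given $\mathbf W$ and $\boldsymbol\Sigma$ | The semidefinite program (9) |

### A. Related Work

RMSE rates of order $t^{-1/4}$, or arbitrarily close to it, are known for DGD with quantized or noisy exchanges [3]–[5]. The closest work is [1], whose channel model, assumptions and budget viewpoint we adopt. The allocation of noiseless consensus rounds under a budget is studied in [6]. All of these are upper bounds for specific recursions.

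Rates near $t^{-1/2}$ have been reported for methods that also transmit gradient trackers or dual variables [7], [8], and transmit power is used to control the noise in [9]. Such messages are not estimates of $x^\star$. Lemma 2 quantifies the signaling energy that any linear method must spend to obtain these faster rates.

Lower bounds for noiseless networks are given in [10]. Information-theoretic limits for optimization over power-limited Gaussian channels to a server appear in [11], [12]. For noisy averaging, [13] relates the asymptotic error to the spectral gap, [14] improves the dependence on the graph with a two-phase protocol, and [15] optimizes the weights by convex programming. In our setting the weights are fixed by the channel, and the semidefinite program designs the signals sent through it.

The qualitative idea that agreement hides private information comes from social learning, notably Vives [16]; see also [17]. Those works concern the behavior of rational agents, whereas our bounds cover every cooperative design. Exact optimality of linear signaling among all codes has a precedent in Gastpar's sensor network theorem [18].

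Our algorithm borrows zero-sum gradient corrections from exact methods such as EXTRA [19], and random symmetric perturbations from [20]. The proof of Lemma 3 is a discrete analogue of the van Trees inequality [21].

### B. Contributions

- We prove a converse for all algorithms that communicate through their iterates, and match it exactly. The fourth power and the product $\sigma_{\rm c}^2\mathrm{DNR}$ in (1) are necessary. The factor $\kappa^2$ is not.
- On every network, we determine the exact budget of linear algorithms with common coefficients. Momentum, Chebyshev acceleration, local steps and consensus-only rounds cannot improve its dependence on the spectral gap.
- On every network, we determine the exact budget of general linear algorithms. On sparse networks, agent-dependent coefficients can replace $\rho^{-2}$ by $\rho^{-1}$.

Sec. II presents the model. Sec. III gives the algorithm and the two tradeoff bounds. Sec. IV derives the exact budgets, Sec. V evaluates them on specific networks, and Sec. VI concludes. Proofs are in the Appendix.

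### C. Notation

Bold lowercase letters denote vectors stacked over the agents, and $N\times N$ matrices act on them blockwise. We write $\mathbf J=\mathbf 1\mathbf 1^\top/N$, $\boldsymbol\Pi=\mathbf I-\mathbf J$ and $\mathbf x^\star=\mathbf 1\otimes x^\star$. The vector $\nabla f(\mathbf x)$ stacks the gradients $\nabla f_i(x_i)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\mathbf u\|_{\mathbb E}\triangleq(\mathbb E\|\mathbf u\|^2)^{1/2}$.

## II. System Model and Budget Formulation

The $N\ge2$ agents can perform two operations.

- **Communication, at cost $b_{\rm c}>0$.** In communication round $t=0,1,\dots$, agent $i$ transmits its iterate $x_{i,t}$ and receives the $i$th block of

$$\mathbf y_t=\mathbf W\mathbf x_t+\boldsymbol\epsilon_{{\rm c},t}.\tag{3}$$

- **Computation, at cost $b_{\rm g}$.** Each agent chooses a point $z_i$ and obtains the $i$th block of $\nabla f(\mathbf z)+\boldsymbol\epsilon_{\rm g}$.

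Our converses count only communication rounds. They therefore remain valid if both operations can be performed together at any cost $b_{\rm dgd}\ge b_{\rm c}$.

An *algorithm* computes each agent's iterates and query points from that agent's past observations and from random numbers. Random numbers may be shared, and are independent of the past when drawn. The order of the operations may depend on the shared random numbers, but not on the observations. The algorithm may know $\mathbf W$ and all the parameters below.

An algorithm is *linear* if every iterate and query point of an agent is a linear combination of its past observations. The scalar coefficients may depend on the agent, the time and the random numbers. A linear algorithm is *uniform* if its coefficients do not depend on the agent. Started at the origin, DGD is uniform under every schedule of stepsizes and operating modes. So are its momentum and Chebyshev variants, and EXTRA.

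### A. Assumptions

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu$. Moreover, $\|\nabla f(\mathbf x^\star)\|\le\zeta$ and $\|\mathbf x^\star\|\le R$, where $\zeta>0$ and $R\ge\zeta/\mu$.

**Assumption 2.** The matrix $\mathbf W$ is nonnegative, symmetric and doubly stochastic. Its second largest eigenvalue satisfies $1-\lambda_2\ge\rho>0$.

**Assumption 3.** Given everything realized before it is drawn, denoted by $\mathcal F$, each noise vector has mean zero. Moreover, $\mathbb E[\|\boldsymbol\epsilon_{\rm c}\|^2|\mathcal F]\le\sigma_{\rm c}^2$ and $\mathbb E[\|\boldsymbol\epsilon_{\rm g}\|^2|\mathcal F]\le\sigma_{\rm g}^2$, with $\sigma_{\rm c}>0$.

We consider two classes of instances. The dimension $d$ is arbitrary in both.

- For $\rho\in(0,1]$, the class $\mathcal C(\rho)$ contains all instances satisfying Assumptions 1–3, with any $N$ and $\mathbf W$.
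- The class $\mathcal C(\mathbf W,\boldsymbol\Sigma)$ fixes the network and a nonzero matrix $\boldsymbol\Sigma\succeq0$. It sets $\rho=1-\lambda_2$ and $\sigma_{\rm c}^2=\operatorname{tr}\boldsymbol\Sigma$, and additionally requires

$$\mathbb E\Big[\Big\|\sum_i\ell_i\,\epsilon_{{\rm c},i}\Big\|^2\Big|\mathcal F\Big]\le\boldsymbol\ell^\top\boldsymbol\Sigma\boldsymbol\ell\qquad\forall\boldsymbol\ell\in\mathbb R^N.\tag{4}$$

Independent receiver noise corresponds to $\boldsymbol\Sigma=\sigma^2\mathbf I$. The quantization model of [1] corresponds to $\boldsymbol\Sigma=\sigma_q^2\mathbf W^2$.

### B. Definitions

Let $E_t=\|\mathbf x_t-\mathbf x^\star\|_{\mathbb E}$, and let $\bar E_t$ be its supremum over the class. We consider only algorithms with $\bar E_t<\infty$ for all $t$. Define

$$T(\varepsilon)\triangleq\min\{T:\ \bar E_t\le\varepsilon\ \text{ for all }t\ge T\}.\tag{5}$$

Let $B(\varepsilon)$ be the worst-case expected cost incurred before round $T(\varepsilon)$, with $B(\varepsilon)=\infty$ if no such round exists. The *budget constant* of the algorithm is

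$$\beta\triangleq\limsup_{\varepsilon\to0}\ \varepsilon^4B(\varepsilon).$$

**Remark 1.** Definition (5) asks that accuracy be reached and then maintained, as it is by the multi-stage schedule of [1]. If accuracy were required only at one known terminal time, an unrestricted algorithm could scale up its earlier messages and make the noise negligible. Definition (5) excludes this without imposing a power constraint. For a terminal-time requirement, Lemmas 2 and 3 state how much earlier error must be accepted.

For heterogeneity $\zeta$ and gap $\rho$, the DNR of [1] equals $\big(\frac{2\kappa}{\kappa+1}\big)^2\frac{\zeta^2}{\mu^2\rho^2}$. It is thus within a factor of four of $\zeta^2/(\mu\rho)^2$.

For $\mathbf v,\mathbf c\in\mathbb R^N$, define

$$\mathbf T_{\mathbf v}\triangleq\operatorname{diag}(\mathbf v)\mathbf W-\operatorname{diag}(\mathbf W\mathbf v),\qquad\mathbf K_{\mathbf c}\triangleq\mathbf W\operatorname{diag}(\mathbf c)-\operatorname{diag}(\mathbf c)\mathbf W.$$

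The symmetry of $\mathbf W$ gives

$$\mathbf 1^\top\mathbf T_{\mathbf v}=\mathbf 0^\top,\quad\mathbf T_{\mathbf v}^\top\mathbf c=\mathbf K_{\mathbf c}\mathbf v,\quad\mathbf K_{\mathbf c}^\top=-\mathbf K_{\mathbf c},\quad(\mathbf K_{\mathbf c}\mathbf v)_i=\sum_jw_{ij}(c_j-c_i)v_j.\tag{6}$$

For symmetric $\mathbf Z$, let $\mathbf M(\mathbf Z)$ be the symmetric matrix defined by

$$\mathbf c^\top\mathbf M(\mathbf Z)\mathbf c=\operatorname{tr}(\mathbf K_{\mathbf c}\mathbf Z\mathbf K_{\mathbf c}^\top).\tag{7}$$

It is linear in $\mathbf Z$, and $\mathbf M(\mathbf Z)\mathbf 1=\mathbf 0$. By (6),

$$\mathbf M(\mathbb E[\mathbf v\mathbf v^\top])=\mathbb E[\mathbf T_{\mathbf v}\mathbf T_{\mathbf v}^\top],\quad\mathbf M(\mathbf 1\mathbf 1^\top)=(\mathbf I-\mathbf W)^2,\quad\mathbf c^\top\mathbf M(\mathbf I)\mathbf c=\sum_{i,j}w_{ij}^2(c_i-c_j)^2.\tag{8}$$

The two network constants in Table I are

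$$\nu^\star\triangleq\inf\Big\{\frac{\operatorname{tr}(\boldsymbol\Sigma\mathbf Z)}{N}:\ \mathbf Z\succeq0,\ \mathbf M(\mathbf Z)\succeq\boldsymbol\Pi\Big\},\qquad\nu_0\triangleq\frac{\mathbf 1^\top\boldsymbol\Sigma\mathbf 1}{N(1-\lambda_2)^2}.\tag{9}$$

The feasible point $\mathbf Z=\mathbf 1\mathbf 1^\top/(1-\lambda_2)^2$ has value $\nu_0$, so $\nu^\star\le\nu_0$.

## III. Signaling–Accuracy Analysis

### A. Dithered DGD

In DGD, the disagreement that conveys the local gradients also displaces the points at which they are evaluated. We separate these two roles. Each agent evaluates gradients at a private variable $z_i$, and transmits $z_i$ plus a small dither.

Fix $\mathbf Z\succeq0$ with $\mathbf M(\mathbf Z)\succeq\boldsymbol\Pi$, and put $\nu_{\mathbf Z}=\operatorname{tr}(\boldsymbol\Sigma\mathbf Z)/N$. By an eigendecomposition, $\mathbf Z=\mathbb E[\mathbf v\mathbf v^\top]$ for a random *carrier* $\mathbf v$ that is uniform on a finite set $\{\pm\mathbf v^{(1)},\dots,\pm\mathbf v^{(k)}\}$. Let $\Lambda$ be the largest magnitude of an entry of these vectors.

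A finite start-up phase, specified in Appendix A, produces a point $\mathbf z_{t_0}$ and *pilots* $\mathbf s(\mathbf v)\in\mathbb R^{Nd}$ with $\mathbf s(-\mathbf v)=-\mathbf s(\mathbf v)$. Agent $i$ stores only its own blocks. The pilots are chosen so that

$$\mathbf h\triangleq\mathbb E_{\mathbf v}[\mathbf T_{\mathbf v}\mathbf s(\mathbf v)]$$

is close to $\nabla f(\mathbf x^\star)$. By (6), the blocks of $\mathbf h$ sum to zero exactly, even if the pilots are inaccurate. Subtracting $\mathbf h$ from the gradients therefore removes most of the heterogeneity without moving the optimum.

The agents do not know $\mathbf h$ exactly, but they can sample it through the channel. At iteration $t\ge t_0$, they draw a shared carrier $\mathbf v_t$ and a shared Bernoulli variable $\chi_t$ of mean $\delta$, and perform

$$\begin{aligned}
x_{i,t}&=z_{i,t}+\alpha_t\,s_i(\mathbf v_t),\\
\hat h_{i,t}&=v_{i,t}\,(y_{i,t}-z_{i,t})/\alpha_t-(\mathbf W\mathbf v_t)_i\,s_i(\mathbf v_t),\\
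\hat g_{i,t}&=(\chi_t/\delta)\,\big(\nabla f_i(z_{i,t})+\epsilon_{{\rm g},i,t}\big),\\
z_{i,t+1}&=z_{i,t}+\gamma_t(y_{i,t}-z_{i,t})-\eta_t(\hat g_{i,t}-\hat h_{i,t}).
\end{aligned}\tag{10}$$

The stepsizes are

$$\alpha_t=\alpha t^{-1/4},\qquad\gamma_t=\delta t^{-3/4},\qquad\eta_t=\frac1{2\mu t}.$$

Gradients are computed only when $\chi_t=1$, so an iteration costs $b_{\rm c}+\delta b_{\rm g}$ on average. The algorithm is linear. It is uniform when $\mathbf v=\pm\mathbf 1/\rho$.

**Lemma 1.** *Suppose that Assumptions 1–3 and (4) hold, and let $C>2\nu_{\mathbf Z}\zeta^2/\mu^2$. For every sufficiently small $\delta>0$, the parameters $\alpha,t_0$ and the start-up phase can be chosen so that $\bar E_t$ is finite for all $t$, and $\bar E_t^4\le C/t$ for all large $t$. These choices and bounds depend on the network and the communication noise only through $\rho,\sigma_{\rm c},\nu_{\mathbf Z},k,\Lambda$.*

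*Proof.* See Appendix A. ∎

### B. Linear Algorithms

The converses use scalar objectives with exact gradients,

$$f_i(x)=\frac\mu2(x-a_i)^2,\qquad\|\mathbf a\|\le\zeta/\mu.\tag{11}$$

Here $\mathbf x^\star=\mathbf J\mathbf a$ and $\nabla f(\mathbf x^\star)=-\mu\boldsymbol\Pi\mathbf a$, so Assumption 1 holds.

**Lemma 2.** *For every linear algorithm on $\mathcal C(\mathbf W,\boldsymbol\Sigma)$, there are $q_t,V_t\ge0$ with $q_t+V_t\le\bar E_t^2$ such that, for all $t$,*

$$\Big(V_t\sum_{r<t}q_r\Big)^{1/2}\ge\sqrt{\nu^\star}\,\Big(\frac\zeta\mu-2\sqrt N\,\bar E_t\Big).\tag{12}$$

*For a uniform algorithm, the same holds with $\nu_0$ in place of $\nu^\star$.*

*Proof.* See Appendix B. ∎

In the proof, $q_t$ is the energy of the noise-free iterates on instances with $x^\star=0$, and $V_t$ is the variance of the consensus component. Linearity allows each agent's data and observations to be rescaled by its own factor. The rescaled run solves a problem with a different optimum, and it is explained by a perturbation of the channel whose size is controlled by $\sum_rq_r$. An accurate algorithm must respond to this perturbation, and hence also to noise.

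The messages before time $t$ need not be accurate in Lemma 2. They may be auxiliary variables, with $\mathbf x_t$ the final output. Thus, if $\nu^\star>0$, a linear method with mean squared error $O(1/t)$ must spend signaling energy $\Omega(t)$.

### C. Arbitrary Algorithms

Nonlinear algorithms can encode their data, and the rescaling argument does not apply to them. We use a random instance instead. Take $\mathbf W=(1-\rho)\mathbf I+\rho\mathbf J$ and $\boldsymbol\epsilon_{{\rm c},t}=n_t\mathbf 1$, with $n_t$ i.i.d. $\mathcal N(0,\sigma_{\rm c}^2/N)$. In (11), let

$$a_i=\tau u_i,\qquad\tau=\frac{\zeta}{\mu\sqrt N},\qquad u_i\in\{-1,1\}.$$

For a parameter $m\ge1$, draw $(1+\theta)/2$ from the $\mathrm{Beta}(m/2,m/2)$ distribution. Given $\theta$, draw the $u_i$ independently with mean $\theta$. Every realization belongs to $\mathcal C(\rho)$.

With expectations that include this prior, define

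$$D_t=\|\boldsymbol\Pi\mathbf x_t\|_{\mathbb E},\qquad U_t=\|\mathbf J\mathbf x_t-\mathbf x^\star\|_{\mathbb E},\qquad\Gamma_t=\frac N{N-1}\,\frac\rho{\sigma_{\rm c}}\Big(\sum_{r<t}D_r^2\Big)^{1/2}.$$

These are the disagreement, the error of the network average, and the normalized accumulated disagreement. They satisfy $D_t^2+U_t^2\le\bar E_t^2$.

**Lemma 3.** *For every algorithm, every $N\ge2$, every $m\ge1$ and every $t$,*

$$(\Gamma_t+\sqrt m)\,U_t+2D_t\ \ge\ \frac\zeta\mu\Big(1-\frac1m-\frac{\Gamma_t^2}{N^2}\Big).\tag{13}$$

*The same inequality holds for i.i.d. $\mathcal N(0,\sigma^2)$ noise at the receivers, with $\sigma$ in place of $\sigma_{\rm c}$.*

*Proof.* See Appendix C. ∎

When $1\ll m\ll\Gamma_t^2\ll N^2$ and $D_t\ll\zeta/\mu$, inequality (13) becomes

$$U_t^2\sum_{r<t}D_r^2\ \ge\ (1-o(1))\,\frac{\sigma_{\rm c}^2\zeta^2}{\mu^2\rho^2}.$$

The agents can therefore agree on an accurate answer only after they have disagreed enough.

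**Remark 2.** The bound becomes vacuous when $\Gamma_t$ reaches $N$, which corresponds to an error of order $\zeta/(\mu N)$. Some such limit is necessary for this family. If the agents transmit $Hu_i$ once, with $H$ a large multiple of $\sigma_{\rm c}\sqrt N/\rho$, then rounding recovers $\sum_iu_i$ with high probability, and $\Gamma_1=O(N)$.

## IV. Exact Budget Complexity

The following lemma turns a tradeoff at each time into a bound on the rate that can be sustained.

**Lemma 4.** *Let $q_t,V_t\ge0$ and $Q_t=\sum_{r<t}q_r$. Suppose that $V_tQ_t\ge A\ge0$ and $q_t+V_t\le\sqrt{C/(t+1)}$ for $t_1\le t<t_2$, where $t_1\ge1$. Then*

$$\big(\sqrt{2A}-\sqrt C\big)\sum_{t=t_1}^{t_2-1}\frac1{t+1}\le\frac{Q_{t_1}}{\sqrt{t_1}}.$$

*Proof.* See Appendix D. ∎

Since the harmonic series diverges, signaling done early cannot support a constant $C<2A$ indefinitely. Combining this with Sec. III gives the main results.

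**Theorem 1 (all algorithms).** *On $\mathcal C(\rho)$,*

$$\boxed{\ \inf_{\text{all algorithms}}\beta=\frac{2\,b_{\rm c}\,\sigma_{\rm c}^2\,\zeta^2}{\mu^2\rho^2}.\ }$$

*The infimum is approached by uniform linear algorithms that use neither $N$ nor the entries of $\mathbf W$.*

**Theorem 2 (every network).** *On $\mathcal C(\mathbf W,\boldsymbol\Sigma)$, for every $\mathbf W$ and $\boldsymbol\Sigma$,*

$$\boxed{\ \inf_{\text{uniform}}\beta=\frac{2\,b_{\rm c}\,\nu_0\,\zeta^2}{\mu^2},\qquad\inf_{\text{linear}}\beta=\frac{2\,b_{\rm c}\,\nu^\star\,\zeta^2}{\mu^2}.\ }$$

*Proof of Theorems 1 and 2.* See Appendix D. ∎

Theorem 1 shows that, on the class covered by (1), no coding, memory or choice of operating modes removes the communication-noise bottleneck. The smoothness $L$, the gradient noise $\sigma_{\rm g}$, the initial distance $R$ and the computation cost $b_{\rm g}$ do not affect the optimal leading constant.

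The converse in Theorem 1 uses large networks and noise shared by the receivers. Theorem 2 needs neither. For linear algorithms, the $\varepsilon^{-4}$ law already holds for two agents with independent noise.

## V. Network Examples

We now compare the two constants of Theorem 2 under independent receiver noise. Let $w_{\min}$ be the smallest positive off-diagonal weight. Call $\mathbf W$ *vertex-transitive* if the permutations that preserve it act transitively on the agents.

**Lemma 5.** *Let $\boldsymbol\Sigma=\sigma^2\mathbf I$ and $\rho=1-\lambda_2$, so that $\nu_0=\sigma^2/\rho^2$.*

1. *On every network, $\ 2\sigma^2/9\le\nu^\star\le\sigma^2/(2w_{\min}\rho)$.*
2. *If $\mathbf W=(1-\rho)\mathbf I+\rho\mathbf J$, then $\nu^\star=\nu_0$.*
3. *If $\mathbf W$ is vertex-transitive, then $\nu^\star\ge\sigma^2/(2\rho)$.*

*Proof.* See Appendix E. ∎

The first part shows that the $\varepsilon^{-4}$ law for linear algorithms holds on every connected network. The second shows that uniform algorithms are optimal among linear ones on complete graphs with equal link weights.

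On the ring considered in [1], each agent has $K$ neighbors on either side, with weights $1/(2K)$. Lemma 5 gives

$$\frac{\sigma^2}{2\rho}\le\nu^\star\le\frac{K\sigma^2}{\rho},\qquad\text{whereas}\qquad\nu_0=\frac{\sigma^2}{\rho^2}.$$

For fixed $K$ we have $\rho=\Theta(N^{-2})$. Dithered DGD then has a budget constant smaller than that of every uniform algorithm by a factor of order $N^2$.

The gain has a simple source. The ideal pilots in Appendix A are $s_i(\mathbf v)=\sum_jw_{ij}(p_j-p_i)v_j$ for a suitable vector $\mathbf p$. When $\mathbf p$ varies slowly along the graph, a constant carrier makes these differences nearly cancel. A carrier that varies across the agents prevents the cancellation.

## VI. Concluding Remarks

We determined the exact leading budget of decentralized optimization when agents communicate through noisy iterates. The $\varepsilon^{-4}$ bottleneck identified in [1] is an information-theoretic limit, and its worst-case constant is proportional to the DNR. On a given network, the spectral gap is the right measure of connectivity for uniform algorithms, and the program (9) is the right one for general linear algorithms.

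The results concern the limit $\varepsilon\to0$. We have not optimized the start-up phase, whose length grows as the optimal constant is approached. We also make no claim about nonlinear algorithms on a fixed network at arbitrarily small error, where Remark 2 indicates that coding can help.

## Appendix A. Proof of Lemma 1

Fix $\alpha>0$ and $\delta\in(0,1)$, and write $\mathbf g^\star=\nabla f(\mathbf x^\star)$, so that $\mathbf J\mathbf g^\star=\mathbf 0$. Constants in $O(\cdot)$ depend only on $\alpha,\delta,\mu,L,\zeta,\sigma_{\rm g}$ and the quantities listed in the lemma. In particular, they do not depend on $t_0$.

**Step 1: start-up.** We show that, for any $t_0$, finitely many rounds suffice to obtain

$$\|\mathbf z_{t_0}-\mathbf x^\star\|_{\mathbb E}\le\delta t_0^{-1/4},\qquad\|\mathbf s(\mathbf v)\|_{\mathbb E}\le\zeta+\delta,\qquad\|\mathbf h-\mathbf g^\star\|_{\mathbb E}\le\mu\rho\delta^2,\tag{14}$$

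where $\mathbf v$ is an independent carrier.

Consider DGD, $\mathbf x\leftarrow\mathbf x+\gamma(\mathbf y-\mathbf x)-\eta(\nabla f(\mathbf x)+\boldsymbol\epsilon_{\rm g})$, with $0<\gamma\le1/2$ and $0<\eta\le1/(L+\mu)$. By [1, Lemma 2], which builds on [5], $n$ iterations from the origin give an RMSE of at most

$$4\max\Big\{(1-\eta\mu)^nR,\ \ \sigma_{\rm g}\sqrt{\eta/\mu},\ \ \frac{\gamma\sigma_{\rm c}}{\sqrt{\eta\mu}},\ \ \frac{2\eta\kappa\zeta}{\gamma\rho}\Big\}.$$

Taking $\gamma=\eta^{3/4}$, then $\eta$ small and $n$ large, makes this arbitrarily small. Call the output $\mathbf z_{t_0}$. Averaging many gradient queries at $\mathbf z_{t_0}$ gives a vector $\tilde{\mathbf g}$ with $\|\tilde{\mathbf g}-\mathbf g^\star\|_{\mathbb E}$ arbitrarily small.

Write $\mathbf M=\mathbf M(\mathbf Z)$. Since $\|\mathbf T_{\mathbf v}\|\le2\Lambda$, (8) gives $\boldsymbol\Pi\preceq\mathbf M\preceq4\Lambda^2\boldsymbol\Pi$. Define ideal pilots by

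$$\mathbf p=\frac1{4\Lambda^2}\sum_{j<n'}\Big(\mathbf I-\frac{\mathbf M}{4\Lambda^2}\Big)^j\mathbf g^\star,\qquad\mathbf s^\circ(\mathbf v)=\mathbf T_{\mathbf v}^\top\mathbf p.$$

The corresponding correction is

$$\mathbf h^\circ=\mathbf M\mathbf p=\Big[\mathbf I-\Big(\mathbf I-\frac{\mathbf M}{4\Lambda^2}\Big)^{n'}\Big]\mathbf g^\star.$$

Hence $\|\mathbf h^\circ\|\le\zeta$ and $\|\mathbf h^\circ-\mathbf g^\star\|\le(1-1/(4\Lambda^2))^{n'}\zeta$. Fix $n'$ so that the latter bound is at most $\mu\rho\delta^2/2$. The nonzero eigenvalues of $\mathbf M$ are at least one, so

$$\mathbb E\|\mathbf s^\circ(\mathbf v)\|^2=\mathbf p^\top\mathbf M\mathbf p\le\|\mathbf M\mathbf p\|^2\le\zeta^2.$$

The vectors $\mathbf s^\circ(\mathbf v^{(j)})$ are obtained from $\mathbf g^\star$ by a finite sequence of linear combinations, multiplications by known diagonal matrices of norm at most $\Lambda$, and multiplications by $\mathbf W$. The length of this sequence depends only on $k$ and $n'$.

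The agents apply the same sequence to $\tilde{\mathbf g}$. They multiply a vector by $\mathbf W$ by transmitting it $n''$ times and averaging, which adds an error of at most $\sigma_{\rm c}/\sqrt{n''}$ in $\|\cdot\|_{\mathbb E}$. The results define $\mathbf s(\mathbf v^{(j)})$, and we set $\mathbf s(-\mathbf v^{(j)})=-\mathbf s(\mathbf v^{(j)})$.

All errors are amplified by a factor depending only on $k,n',\Lambda$. An accurate enough $\tilde{\mathbf g}$ and a large enough $n''$ therefore give (14). Every vector transmitted during start-up has a second moment bounded uniformly over the class. The start-up is linear, and it is uniform when $\mathbf v=\pm\mathbf 1/\rho$.

**Step 2: induction.** Set

$$\omega=\delta\sigma_{\rm c}+\frac{\sqrt{\nu_{\mathbf Z}}}{2\mu\alpha},\qquad U=\sqrt2\,\omega+2\kappa\delta.$$

We claim that, if $t_0$ is large enough, then for all $t\ge t_0$,

$$\|\mathbf J\mathbf z_t-\mathbf x^\star\|_{\mathbb E}\le Ut^{-1/4},\qquad\|\boldsymbol\Pi\mathbf z_t\|_{\mathbb E}\le\delta t^{-1/4}.\tag{15}$$

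The case $t=t_0$ follows from (14), since $U\ge\delta$. Assume (15) at time $t$, and take $t_0$ large enough that $\gamma_t\le1/2$ and $\eta_t\le1/L$.

From (3) and (10),

$$\mathbf y_t-\mathbf z_t=(\mathbf W-\mathbf I)\mathbf z_t+\alpha_t\mathbf W\mathbf s(\mathbf v_t)+\boldsymbol\epsilon_{{\rm c},t},$$

$$\hat{\mathbf h}_t=\mathbf T_{\mathbf v_t}\mathbf s(\mathbf v_t)+\alpha_t^{-1}\operatorname{diag}(\mathbf v_t)\big[(\mathbf W-\mathbf I)\mathbf z_t+\boldsymbol\epsilon_{{\rm c},t}\big].$$

Therefore

$$\mathbf z_{t+1}=\mathbf z_t+\gamma_t(\mathbf W-\mathbf I)\mathbf z_t-\eta_t(\nabla f(\mathbf z_t)-\mathbf h)+\boldsymbol\xi_t,\tag{16}$$

where

$$\begin{aligned}\boldsymbol\xi_t={}&\Big(\gamma_t\mathbf I+\frac{\eta_t}{\alpha_t}\operatorname{diag}(\mathbf v_t)\Big)\boldsymbol\epsilon_{{\rm c},t}+\gamma_t\alpha_t\mathbf W\mathbf s(\mathbf v_t)+\frac{\eta_t}{\alpha_t}\operatorname{diag}(\mathbf v_t)(\mathbf W-\mathbf I)\mathbf z_t\\&+\eta_t\big(\mathbf T_{\mathbf v_t}\mathbf s(\mathbf v_t)-\mathbf h\big)-\eta_t\big(\hat{\mathbf g}_t-\nabla f(\mathbf z_t)\big).\end{aligned}$$

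Each term has mean zero given the history before $(\mathbf v_t,\chi_t)$ is drawn. For the second and third terms, this uses the symmetry of $\mathbf v_t$ and the oddness of $\mathbf s$. Thus $\boldsymbol\xi_t$ is uncorrelated with the rest of (16).

By (14) and (15), the last four terms are $O(1/t)$ in $\|\cdot\|_{\mathbb E}$. By (4),

$$\mathbb E\|\mathbf J\operatorname{diag}(\mathbf v_t)\boldsymbol\epsilon_{{\rm c},t}\|^2\le\mathbb E[\mathbf v_t^\top\boldsymbol\Sigma\mathbf v_t]/N=\nu_{\mathbf Z}.$$

Consequently,

$$\|\boldsymbol\xi_t\|_{\mathbb E}=O(t^{-3/4}),\qquad\|\mathbf J\boldsymbol\xi_t\|_{\mathbb E}\le\omega t^{-3/4}+O(1/t).$$

*Disagreement.* On the range of $\boldsymbol\Pi$, the matrix $\mathbf I+\gamma_t(\mathbf W-\mathbf I)$ has norm at most $1-\rho\gamma_t$. Also, $\|\nabla f(\mathbf z_t)-\mathbf h\|_{\mathbb E}\le\mu\rho\delta^2+O(t^{-1/4})$. Applying $\boldsymbol\Pi$ to (16) gives

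$$\begin{aligned}\|\boldsymbol\Pi\mathbf z_{t+1}\|_{\mathbb E}^2&\le\Big(\delta t^{-1/4}-\frac{\rho\delta^2}{2t}+O(t^{-5/4})\Big)^2+O(t^{-3/2})\\&=\delta^2t^{-1/2}-\rho\delta^3t^{-5/4}+O(t^{-3/2}).\end{aligned}$$

Since $(t+1)^{-1/2}\ge t^{-1/2}-\frac12t^{-3/2}$, this is at most $\delta^2(t+1)^{-1/2}$ for large $t$.

*Average.* A gradient step on $F$ with stepsize $\eta_t\le1/L$ contracts the distance to $x^\star$ by the factor $1-\mu\eta_t$. Moreover, $\mathbf J\mathbf h=\mathbf 0$ and $\|\nabla f(\mathbf z_t)-\nabla f(\mathbf J\mathbf z_t)\|\le L\|\boldsymbol\Pi\mathbf z_t\|$. Applying $\mathbf J$ to (16) gives

$$\begin{aligned}\|\mathbf J\mathbf z_{t+1}-\mathbf x^\star\|_{\mathbb E}^2&\le\Big(Ut^{-1/4}-\frac{U-\kappa\delta}{2}\,t^{-5/4}\Big)^2+\omega^2t^{-3/2}+O(t^{-7/4})\\&=U^2t^{-1/2}-(U^2-\kappa\delta U-\omega^2)\,t^{-3/2}+O(t^{-7/4}).\end{aligned}$$

By the choice of $U$,

$$U^2-\kappa\delta U-\omega^2=U^2/2+\sqrt2\,\kappa\delta\omega>U^2/2.$$

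The bound is therefore at most $U^2(t+1)^{-1/2}$ for large $t$. This proves (15).

**Step 3: the transmitted iterate.** The dither has conditional mean zero given $\mathbf z_t$. By (14) and (15),

$$\sqrt t\,\|\mathbf x_t-\mathbf x^\star\|_{\mathbb E}^2\le U^2+\delta^2+\alpha^2(\zeta+\delta)^2.$$

As $\delta\to0$, the right side tends to $\nu_{\mathbf Z}/(2\mu^2\alpha^2)+\alpha^2\zeta^2$. The infimum of this expression over $\alpha>0$ is $\sqrt{2\nu_{\mathbf Z}}\,\zeta/\mu<\sqrt C$. Choose $\alpha$, and then $\delta$, so that the right side is strictly below $\sqrt C$. The counter $t$ in (10) differs from the communication-round index by a constant, which the strict inequality absorbs. ∎

## Appendix B. Proof of Lemma 2

Let $\nu=\nu^\star$ for a linear algorithm, and $\nu=\nu_0$ for a uniform one. We may assume $\nu>0$. Use the objectives (11), with i.i.d. $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ communication noise independent of the algorithm's random numbers.

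Given the random numbers, let $\mathbf X_t(\mathbf a,\mathbf e)$ be the iterate produced by data $\mathbf a$ and noise sequence $\mathbf e=(\mathbf e_r)$. It is linear in $(\mathbf a,\mathbf e)$. Define $\boldsymbol\ell_{r,t}\in\mathbb R^N$ and $V_t$ by

$$\frac{\mathbf 1^\top\mathbf X_t(\mathbf 0,\mathbf e)}{\sqrt N}=\sum_{r<t}\boldsymbol\ell_{r,t}^\top\mathbf e_r,\qquad V_t=\mathbb E\sum_{r<t}\boldsymbol\ell_{r,t}^\top\boldsymbol\Sigma\boldsymbol\ell_{r,t}.$$

**Step 1: choice of the data.** We construct a random unit vector $\mathbf c\perp\mathbf 1$, independent of everything else, such that

$$\mathbb E_{\mathbf c}\|\mathbf K_{\mathbf c}\boldsymbol\ell_{r,t}\|^2\le\frac{\boldsymbol\ell_{r,t}^\top\boldsymbol\Sigma\boldsymbol\ell_{r,t}}{N\nu}\qquad\text{for all }r<t.\tag{17}$$

For a uniform algorithm, $\mathbf X_t(\mathbf 0,\mathbf e)$ is a sum of polynomials in $\mathbf W$ applied to the $\mathbf e_r$. Each $\boldsymbol\ell_{r,t}$ is thus a multiple of $\mathbf 1$. Take $\mathbf c$ to be a unit eigenvector for $\lambda_2$. Then $\|\mathbf K_{\mathbf c}\mathbf 1\|=\|\mathbf W\mathbf c-\mathbf c\|=1-\lambda_2$, and (17) holds with equality.

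For a general linear algorithm, regard the constraint $\mathbf M(\mathbf Z)\succeq\boldsymbol\Pi$ as an inequality on $\mathbf 1^\perp$. By (8) and connectivity, a large multiple of $\mathbf I$ is strictly feasible. The value of the program is finite, so its dual is attained and has the same value [23]. Hence there is $\mathbf Y\succeq0$ with $\mathbf Y\mathbf 1=\mathbf 0$ and $\operatorname{tr}\mathbf Y=\nu^\star$ such that

$$\operatorname{tr}(\mathbf Y\mathbf M(\mathbf Z))\le\operatorname{tr}(\boldsymbol\Sigma\mathbf Z)/N\qquad\forall\,\mathbf Z\succeq0.$$

Draw $\mathbf c$ from an orthonormal eigenbasis of $\mathbf Y$, with probabilities proportional to the eigenvalues. Taking $\mathbf Z=\boldsymbol\ell_{r,t}\boldsymbol\ell_{r,t}^\top$ and using (7) gives (17).

Now set

$$\mathbf a=\frac\zeta\mu\,\mathbf c,\qquad\mathbf b_t=\mathbf X_t(\mathbf a,\mathbf 0),\qquad q_t=\mathbb E\|\mathbf b_t\|^2.$$

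This instance has $\mathbf x^\star=\mathbf 0$. By linearity and independence, its mean squared error is $q_t+\mathbb E\|\mathbf X_t(\mathbf 0,\boldsymbol\epsilon_{\rm c})\|^2\ge q_t+V_t$. Hence $q_t+V_t\le\bar E_t^2$.

**Step 2: rescaling each agent.** Let $\mathbf C=\operatorname{diag}(\mathbf c)$ and $\mathbf e_r=\mathbf K_{\mathbf c}\mathbf b_r$. We claim that

$$\mathbf X_t(\mathbf C\mathbf a,-\mathbf e)=\mathbf C\mathbf b_t\qquad\text{for all }t.\tag{18}$$

Agent $i$'s iterate is a linear function of $a_i$ and of its own received signals. Suppose that (18) holds before time $t$. The signals received at each time $r<t$ are then

$$\mathbf W\mathbf C\mathbf b_r-\mathbf K_{\mathbf c}\mathbf b_r=\mathbf C\mathbf W\mathbf b_r.$$

All inputs of agent $i$ are thus $c_i$ times those of the noise-free run on $\mathbf a$, and so is its next iterate. This proves (18) by induction.

**Step 3: the tradeoff.** By (18) and linearity, $\mathbf X_t(\mathbf 0,\mathbf e)=\mathbf X_t(\mathbf C\mathbf a,\mathbf 0)-\mathbf C\mathbf b_t$. Since $\mathbf 1^\top\mathbf C\mathbf a=\zeta/\mu$ and $\|\mathbf C\|\le1$,

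$$\sum_{r<t}\boldsymbol\ell_{r,t}^\top\mathbf K_{\mathbf c}\mathbf b_r\ \ge\ \frac{\zeta}{\mu\sqrt N}-\|\mathbf X_t(\mathbf C\mathbf a,\mathbf 0)-\mathbf J\mathbf C\mathbf a\|-\|\mathbf b_t\|.$$

The data $\mathbf C\mathbf a$ also satisfy (11), so each of the two norms has expectation at most $\bar E_t$. By the antisymmetry of $\mathbf K_{\mathbf c}$, the Cauchy–Schwarz inequality and (17), the expectation of the left side is at most

$$\Big(\mathbb E\sum_{r<t}\|\mathbf K_{\mathbf c}\boldsymbol\ell_{r,t}\|^2\Big)^{1/2}\Big(\sum_{r<t}q_r\Big)^{1/2}\le\Big(\frac{V_t}{N\nu}\sum_{r<t}q_r\Big)^{1/2}.$$

Multiplying by $\sqrt{N\nu}$ gives (12). ∎

## Appendix C. Proof of Lemma 3

**Step 1: the prior.** Let $S=\sum_iu_i$, and let $u_{-j}$ denote all signs except $u_j$. For the Beta prior,

$$\mathbb E\theta^2=\frac1{m+1},\qquad\mathbb ES^2=\frac{N(N+m)}{m+1},\qquad P_j\triangleq\mathbb E[u_j|u_{-j}]=\frac{S-u_j}{N-1+m}.$$

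Since $P_j=\mathbb E[\theta|u_{-j}]$, Jensen's inequality gives $\mathbb EP_j^2\le1/m$. Also, $\sum_j(u_j-P_j)=mS/(N-1+m)$, so

$$\mathbb E\Big(\sum_j(u_j-P_j)\Big)^2=m\cdot\frac N{N-1+m}\cdot\frac{m(N+m)}{(m+1)(N-1+m)}\le m.\tag{19}$$

**Step 2: information about one agent.** Let $\bar x_r$ be the average iterate, and let $Y_r=\rho\bar x_r+n_r$. Then $y_{i,r}=(1-\rho)x_{i,r}+Y_r$. Let $\mathcal G_r$ be generated by all random numbers of the algorithm and by $Y_0,\dots,Y_{r-1}$. By induction, $x_{i,r}$ is determined by $u_i$ and $\mathcal G_r$.

Let $\mathcal H_{j,r}$ be generated by $\mathcal G_r$ and $u_{-j}$. Define

$$\Delta_{j,r}=x_{j,r}-\frac1{N-1}\sum_{i\ne j}x_{i,r}=\frac N{N-1}(x_{j,r}-\bar x_r).$$

The quantity $\bar x_r-\Delta_{j,r}/N$ is the average of the other agents' iterates, so it is $\mathcal H_{j,r}$-measurable. Given $\mathcal H_{j,r}$, observing $Y_r$ is therefore equivalent to observing $\rho\Delta_{j,r}/N+n_r$. The Gaussian channel bound [22] gives

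$$I(u_j;Y_r\,|\,\mathcal H_{j,r})\le\frac{\rho^2\,\mathbb E\Delta_{j,r}^2}{2N\sigma_{\rm c}^2}.$$

Let $M_j=\mathbb E[u_j|\mathcal H_{j,t}]$. By Pinsker's inequality and the chain rule,

$$\mathbb E(M_j-P_j)^2\le2\sum_{r<t}I(u_j;Y_r\,|\,\mathcal H_{j,r}).$$

Since $\sum_j\mathbb E\Delta_{j,r}^2=(\frac N{N-1})^2D_r^2$, summing over $j$ gives

$$\sum_j\mathbb E(M_j-P_j)^2\le\Gamma_t^2/N.\tag{20}$$

From (19), (20) and the Cauchy–Schwarz inequality,

$$\Big\|\sum_j(u_j-M_j)\Big\|_{\mathbb E}\le\sqrt m+\Gamma_t.\tag{21}$$

**Step 3: the error of the average.** Let $G=S-N\bar x_t/\tau$. Since $x^\star=\tau S/N$, we have $\|G\|_{\mathbb E}=N\mu U_t/\zeta$.

For each $j$, the variable $G-u_j+\Delta_{j,t}/\tau$ is $\mathcal H_{j,t}$-measurable, and hence orthogonal to $u_j-M_j$. Therefore

$$\mathbb E[(u_j-M_j)G]=1-\mathbb EM_j^2-\tau^{-1}\mathbb E[(u_j-M_j)\Delta_{j,t}].$$

Here $\mathbb EM_j^2=\mathbb EP_j^2+\mathbb E(M_j-P_j)^2$. Moreover, $\|u_j-M_j\|_{\mathbb E}\le1$ and $\sum_j\|\Delta_{j,t}\|_{\mathbb E}\le2\sqrt N D_t$. Summing over $j$ and using (20),

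$$\mathbb E\Big[G\sum_j(u_j-M_j)\Big]\ge N\Big(1-\frac1m-\frac{\Gamma_t^2}{N^2}-\frac{2\mu D_t}\zeta\Big).$$

By (21), the left side is at most $(\sqrt m+\Gamma_t)N\mu U_t/\zeta$. This proves (13).

For i.i.d. receiver noise, let $n_r$ be the average of the noise entries, which has variance $\sigma^2/N$. The components $\boldsymbol\Pi\boldsymbol\epsilon_{{\rm c},r}$ are independent of these averages and of the data. Including all of them in $\mathcal G_0$ leaves the argument unchanged. ∎

## Appendix D. Proofs of Lemma 4 and Theorems 1 and 2

**Lemma 4.** We use $t^{-1/2}-(t+1)^{-1/2}\ge\frac12(t+1)^{-3/2}$, and then the inequality of arithmetic and geometric means:

$$\begin{aligned}\frac{Q_{t+1}}{\sqrt{t+1}}-\frac{Q_t}{\sqrt t}&\le\frac1{\sqrt{t+1}}\Big(q_t-\frac{Q_t}{2(t+1)}\Big)\\&\le\frac1{\sqrt{t+1}}\Big(\sqrt{\frac C{t+1}}-V_t-\frac{Q_t}{2(t+1)}\Big)\le\frac{\sqrt C-\sqrt{2A}}{t+1}.\end{aligned}$$

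Summing over $t_1\le t<t_2$ and using $Q_{t_2}\ge0$ proves the lemma. ∎

**Achievability in both theorems.** Lemma 1 gives $T(\varepsilon)\le C\varepsilon^{-4}+1$ for small $\varepsilon$. The start-up cost is finite and independent of $\varepsilon$, so $\beta\le(b_{\rm c}+\delta b_{\rm g})C$. Hence $\beta$ can be made smaller than any number exceeding $2b_{\rm c}\nu_{\mathbf Z}\zeta^2/\mu^2$.

For Theorem 2, take $\mathbf Z$ with $\nu_{\mathbf Z}$ arbitrarily close to $\nu^\star$. In the uniform case, take $\mathbf v=\pm\mathbf 1/(1-\lambda_2)$, for which $\nu_{\mathbf Z}=\nu_0$.

For Theorem 1, take $\mathbf v=\pm\mathbf 1/\rho$. By (8), this carrier is feasible on every network of the class. Assumption 3 and the Cauchy–Schwarz inequality imply (4) with $\boldsymbol\Sigma=\sigma_{\rm c}^2\mathbf I$. Thus $\nu_{\mathbf Z}=\sigma_{\rm c}^2/\rho^2$, $k=1$ and $\Lambda=1/\rho$. None of these depends on $N$ or $\mathbf W$, so the bounds of Lemma 1 hold uniformly on $\mathcal C(\rho)$. Since $\mathbf W\mathbf v=\mathbf v$, the algorithm does not use the entries of $\mathbf W$.

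**Converse, common step.** Suppose that $\beta<b_{\rm c}C$. Since $B(\varepsilon)\ge b_{\rm c}T(\varepsilon)$, we have $T(\varepsilon)<C\varepsilon^{-4}$ for small $\varepsilon$. Taking $\varepsilon^4=C/(t+1)$ gives

$$\bar E_t^2\le\sqrt{C/(t+1)}\qquad\text{for all large }t.\tag{22}$$

**Converse in Theorem 2.** Let $\nu$ be $\nu^\star$ or $\nu_0$, as appropriate. There is nothing to prove if $\nu=0$. Otherwise, fix $0<A<\nu\zeta^2/\mu^2$. By (22), $\bar E_t\to0$, so Lemma 2 gives $V_tQ_t\ge A$ for all large $t$. Letting $t_2\to\infty$ in Lemma 4 gives $C\ge2A$. Hence $\beta\ge2b_{\rm c}\nu\zeta^2/\mu^2$.

**Converse in Theorem 1.** Fix $m>4$. Choose $t_1\ge1$ such that, for all $t\ge t_1$, (22) holds and $(\sqrt m+2)\bar E_t\le\zeta/(\mu m)$. Given $t_2>t_1$, choose $N\ge m$ so large that

$$\frac{4\rho^2}{\sigma_{\rm c}^2}\sum_{r<t_2}\bar E_r^2\le\frac{N^2}m.$$

This is possible because each $\bar E_r$ is finite and is a supremum over all network sizes.

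On the random instance with these $N$ and $m$, we have $\Gamma_t^2/N^2\le1/m$ for $t<t_2$. Lemma 3 then gives $\Gamma_tU_t\ge(1-3/m)\zeta/\mu$ for $t_1\le t<t_2$. Since $N\ge m$,

$$U_t^2\sum_{r<t}D_r^2\ \ge\ A\triangleq\Big(1-\frac4m\Big)^2\frac{\sigma_{\rm c}^2\zeta^2}{\mu^2\rho^2}.$$

Lemma 4, with $q_t=D_t^2$ and $V_t=U_t^2$, yields

$$\big(\sqrt{2A}-\sqrt C\big)\sum_{t=t_1}^{t_2-1}\frac1{t+1}\le\frac1{\sqrt{t_1}}\sum_{r<t_1}\bar E_r^2.$$

The right side depends on neither $N$ nor $t_2$. Letting $t_2\to\infty$ gives $C\ge2A$, and letting $m\to\infty$ completes the proof. ∎

## Appendix E. Proof of Lemma 5

The objective in (9) is now $\sigma^2\operatorname{tr}(\mathbf Z)/N$. By (7), every feasible $\mathbf Z$ and every unit vector $\mathbf c\perp\mathbf 1$ satisfy

$$1\le\operatorname{tr}(\mathbf K_{\mathbf c}\mathbf Z\mathbf K_{\mathbf c}^\top)\le\|\mathbf K_{\mathbf c}\|^2\operatorname{tr}\mathbf Z.\tag{23}$$

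**Part 1.** Adding a constant to $\mathbf c$ does not change $\mathbf K_{\mathbf c}$. Centering $\mathbf c$ at the midpoint of its range shows that $\|\mathbf K_{\mathbf c}\|\le\max_ic_i-\min_ic_i$. Let the unit vector $\mathbf c\perp\mathbf 1$ take one value on $j=\lfloor N/2\rfloor$ agents and another value on the rest. Then

$$\|\mathbf K_{\mathbf c}\|^2\le\frac N{j(N-j)}\le\frac9{2N},$$

and (23) gives the lower bound.

For the upper bound, (8) gives, for all $\mathbf c$,

$$\mathbf c^\top\mathbf M(\mathbf I)\mathbf c\ge w_{\min}\sum_{i,j}w_{ij}(c_i-c_j)^2=2w_{\min}\,\mathbf c^\top(\mathbf I-\mathbf W)\mathbf c.$$

Thus $\mathbf Z=\mathbf I/(2w_{\min}\rho)$ is feasible.

**Part 2.** Here $\mathbf K_{\mathbf c}=\frac\rho N(\mathbf 1\mathbf c^\top-\mathbf c\mathbf 1^\top)$, which has norm $\rho/\sqrt N$ for unit $\mathbf c\perp\mathbf 1$. By (23), $\nu^\star\ge\sigma^2/\rho^2=\nu_0$.

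**Part 3.** By (6) and the Cauchy–Schwarz inequality,

$$\|\mathbf K_{\mathbf c}\mathbf v\|^2\le\sum_i\Big(\sum_jw_{ij}(c_i-c_j)^2\Big)\Big(\sum_jw_{ij}v_j^2\Big).$$

Let $\mathbf c$ be the image of a unit eigenvector for $\lambda_2$ under a uniformly random permutation preserving $\mathbf W$. The first factor sums over $i$ to $2\rho$. By transitivity, its expectation is $2\rho/N$ for every $i$. The second factor sums over $i$ to $\|\mathbf v\|^2$. Hence $\mathbb E_{\mathbf c}[\mathbf K_{\mathbf c}^\top\mathbf K_{\mathbf c}]\preceq(2\rho/N)\mathbf I$. Averaging the first inequality of (23) gives $\operatorname{tr}\mathbf Z\ge N/(2\rho)$. ∎
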